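# Stitching Multiple Baselines without Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to combine $K$ baseline policies when the dynamics are deterministic given a random context and only the total reward of a trajectory is observed. The learner has a policy class $\Pi$, but no model of values, rewards or transitions. Earlier guarantees in this setting reach the best baseline for each context. We show how to reach the optimal policy, provided that it lies in $\Pi$, breaks ties lexicographically, and visits states which the baselines cover with coefficient $\kappa$. With $A$ actions, an iterated cloning algorithm attains regret $\epsilon$ from $\tilde O(A\kappa^2\log|\Pi|/\epsilon^2)$ rollouts, collected in $\lceil\log_2|\Pi|\rceil$ batches. For constant $A$, we prove that this number of rollouts is minimax optimal up to logarithmic factors. We also show that the price of using only $R$ batches is a factor $|\Pi|^{1/R}$, and that learning takes exponentially many rollouts unless each context can be replayed often enough.

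## 1. Introduction

A system that is to be improved by Reinforcement Learning (RL) usually comes with several earlier policies. Each may be poor over a whole episode and still pass through states that a good policy would visit. Turning such pieces into one good policy is called stitching. Offline RL does it through value functions, and can compete with any policy whose states and actions the data cover (Xie et al., 2021). This requires a class that represents values accurately. Such a class is hard to provide when the policy sees only local features and the reward arrives once per episode.

Marinov, Agarwal and Trofin (2024) face this situation when training a compiler's inlining policy. Their algorithm BC-Max runs all baselines on the same context and clones the best trajectory. It competes with the best baseline for each context, and they show by example that the logged trajectories cannot support the stronger benchmark of offline RL. In their experiments, however, they alternate cloning with a few new batches of rollouts and obtain policies better than the one they started from. Their theory does not describe this loop. General results on policy search are discouraging: even when the optimal policy is in the class and is covered, known lower bounds are exponential in the horizon (Krishnamurthy et al., 2025; Li, 2026).

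In this paper we show that a loop of this kind does reach the optimal policy, and we determine its cost. We use two features of the compiler problem: it is deterministic, and the same program can be compiled many times. Our contributions are the following.

- We give an algorithm, BC-List, which keeps a portfolio of policies and promotes those that reproduce winning trajectories which the portfolio missed. It needs polynomially many rollouts under policy realizability and single-policy coverage, with no restriction on the number of states. If the assumptions fail on an $\eta$ fraction of contexts, the regret grows by at most $2\eta$.
- We give a variant that accesses $\Pi$ only through a behavior cloning oracle.
- We prove lower bounds on the number of rollouts, the number of batches and the number of rollouts per context, each of which nearly matches BC-List. We also show that some control of ties is necessary.

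## 2. Setting and Related Work

### 2.1 Problem setting

**Contextual MDP setting.** There is a countable state space and a set of $A\ge2$ actions. Transitions and rewards are deterministic. An episode starts from a random state $x\sim D$, called the context. From any state, every choice of actions reaches a terminal state within $H$ steps. The reward $r(\tau)$ of a trajectory is the sum of its step rewards and lies in $[0,1]$.

In state $z$ the agent sees only an observation $\phi(z)$, which need not be Markov. To obtain the model of Marinov et al., let $z$ consist of their context, state and step, and identify triples whose future observations and rewards agree under every action sequence. Our algorithms never need to know $z$.

The class $\Pi$ is a finite set of at least two deterministic maps from observations to actions. A *continuation* from $z$ is an action sequence leading from $z$ to a terminal state, recorded with its observations. We write $\tau_\pi(z)$ for the continuation that $\pi$ generates, and
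$$L(z)=\{\tau_\pi(z):\pi\in L\}\qquad\text{for }L\subseteq\Pi .$$
A policy *reproduces* a recorded continuation $\tau$ from $z$ if it maps each recorded observation to the recorded action. This holds exactly when $\tau_\pi(z)=\tau$, and it can be checked offline.

We order the continuations from $z$ by decreasing reward, and break ties lexicographically. The *rank* of $\pi$ at $z$ is the position of $\tau_\pi(z)$ within the set $\Pi(z)$.

**Goal.** Let $V(\pi)$ be the expected reward of $\pi$ on a fresh context. For a comparator $\pi^*\in\Pi$, we seek to make
$$\mathrm{Reg}(\pi)=V(\pi^*)-V(\pi)$$
small. The main case is an optimal $\pi^*$, which can be far better than every baseline on every context.

**Learning setup.** The $K$ baselines are arbitrary policies that the learner can run. A randomized baseline can be rerun with the same seed.

A *rollout* runs any decision rule from a fresh or previously drawn context. It reveals the observations, the actions and the total reward. A *deployment* is a batch of rollouts, all specified before any of their outcomes is seen. The *group size* is the largest number of rollouts made on one context.

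The *handover distribution* $\mu$ is the law of the following state. Draw $x\sim D$, a uniform baseline and a uniform $h\in[H]$. Run the baseline from $x$ for $h-1$ steps, or until the episode ends. Repeating this prefix lets us try many continuations from the same state. Our upper bounds hold for any other distribution $\mu$ that can be replayed in this way.

### 2.2 Related work

**Imitation of multiple baselines.** The closest work is Marinov et al. (2024), from which we take the setting and the loop of deviating, keeping the best trajectory and cloning. Related loops appear in learning to search (Chang et al., 2015) and expert iteration (Anthony et al., 2017). Cheng et al. (2020) improve on several baselines state by state, using online interaction and estimates of their value functions.

**Policy search with resets.** Conservative policy iteration (Kakade and Langford, 2002) and policy search by dynamic programming (Bagnell et al., 2003) roll out from an exploratory distribution, as we do. Their guarantees require $\Pi$ to be closed under policy improvement. Krishnamurthy et al. (2025) show that both can fail when $\Pi$ only contains the optimal policy. When each reset state is used once, Li (2026) gives a $2^{\Omega(H)}$ lower bound under realizability and all-policy concentrability, and a rate of $\exp(\Theta(\sqrt H))$ under pushforward concentrability.

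When states can be replayed, Krishnamurthy et al. obtain a polynomial bound for Block MDPs. It needs pushforward concentrability and grows with the number of latent states. We need coverage of one policy and no latent structure. Their result allows stochastic dynamics and arbitrary comparators, which ours does not.

**Value-based RL.** Jia et al. (2025) and Ren and Xie (2026) study offline RL from trajectory-level rewards, using classes of reward and value functions. The sample bound of Ren and Xie is linear in the coverage coefficient. We find that a policy class alone incurs a quadratic cost. Mhammedi et al. (2024) exploit replay under value realizability, and Huang et al. (2022) study the number of deployments in linear MDPs.

**Techniques.** Our weight update follows Winnow (Littlestone, 1988) and the reweighting arguments of Clarkson (1995) and Brönnimann and Goodrich (1995). Keeping many hypotheses because most of the data may be wrong is the idea of list-decodable learning (Balcan et al., 2008; Charikar et al., 2017). Analyzing cloning through whole trajectories follows Foster et al. (2024). Our lower bounds use combination locks with decoys, as do Krishnamurthy et al. and Li. One of them also uses Chebyshev moment matching (see Wu and Yang, 2019).

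## 3. Algorithm and Regret Bound

**Algorithm.** Fix a nonempty *portfolio* $L\subseteq\Pi$ and integers $b,\rho\ge1$. The main case is $b=\rho=1$. At a state $z$ we define three sets of continuations.

- The *candidates* $\mathrm{Cand}_L(z)$ are obtained by playing any $b$ actions and then following a member of $L$, stopping whenever the episode ends.
- The *winners* are the best $\rho$ members of $\mathrm{Cand}_L(z)\cap\Pi(z)$, or all of them if there are fewer.
- The *new winners* $\mathrm{New}_L(z)$ are the winners outside $L(z)$.

For $z\sim\mu$, these sets are found from $A^b|L|$ rollouts. The rollouts share their prefix, so their total rewards order the continuations correctly.

Most winners can be misleading, since the portfolio may not yet know how to exploit the best first action. A single policy fitted to all winners would inherit these errors. We rely instead on two weaker facts. While the portfolio is inadequate, $\pi^*$ reproduces a small but definite fraction of the new winners. If the portfolio is a large sample from a distribution over $\Pi$, then very little of that distribution can do the same. Algorithm 1 promotes the policies that do.

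> **Algorithm 1: BC-List** (with $b=1$)
>
> **Input:** baselines, class $\Pi$, and parameters $R,\rho,\alpha,\Lambda,n,M,k,n_0$.
>
> 1. Set $w_1(\pi)=1$ for all $\pi\in\Pi$.
> 2. For $t=1,\dots,R$:
>    - Form $L_t$ from $M$ independent draws with probabilities proportional to $w_t$. If $t=R$, go to step 3.
>    - *Deployment $t$.* Draw $z_1,\dots,z_n\sim\mu$ and find each $\mathrm{New}_{L_t}(z_j)$.
>    - Let $g_t(\pi)=\frac1n\,|\{j:\tau_\pi(z_j)\in \mathrm{New}_{L_t}(z_j)\}|$.
>    - Set $w_{t+1}(\pi)=\Lambda w_t(\pi)$ if $g_t(\pi)\ge\alpha/2$, and $w_{t+1}(\pi)=w_t(\pi)$ otherwise.
> 3. Draw $t_1,\dots,t_k$ independently and uniformly from $[R]$. Let $L=\bigcup_i L_{t_i}$ and $\mathcal C(x)=L(x)$.
> 4. *Deployment $R$.* Draw $x_1,\dots,x_{n_0}\sim D$, roll out every trajectory in each $\mathcal C(x_j)$, and return
> $$\hat\pi\in\arg\max_{\pi\in\Pi}\ \sum_{j=1}^{n_0}\ \sum_{\tau\in\mathcal C(x_j)}r(\tau)\,\mathbf 1(\pi\text{ reproduces }\tau).\tag{1}$$

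The last step is a reward-weighted form of BC-Max, with the portfolio in place of the baselines.

**Performance guarantee for BC-List.** Our assumption concerns only the states that the comparator visits.

**Assumption 3.1.** There are $\pi^*\in\Pi$, an integer $\rho\ge1$, a number $\kappa\ge1$ and a set $G$ of contexts with $D(G)\ge1-\eta$ such that:

(a) For every $x\in G$, the rank of $\pi^*$ is at most $\rho$ at each state that it visits from $x$.

(b) For every set $E$ of nonterminal states,
$$\mathbb P_{x\sim D}(x\in G\text{ and }\pi^*\text{ visits }E\text{ from }x)\le\kappa\,\mu(E).$$

Part (a) holds with $\rho=1$ if $\pi^*$ follows the best trajectory for each $x\in G$. Indeed, a better continuation could be spliced in to give a better trajectory. This is the realizability assumption of Marinov et al., with the best of all trajectories in place of the best baseline trajectory. Part (a) is weaker, since it compares $\pi^*$ only with policies in $\Pi$. Larger values of $\rho$ allow unknown tie-breaking and suboptimal comparators.

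Part (b) is single-policy coverage. Suppose that at every step the state distribution of $\pi^*$ is at most $C$ times that of a uniformly chosen baseline. A union bound over steps then gives $\kappa=CH$. If each state of $\pi^*$ is reached at the same step by some deterministic baseline on the same context, then $C\le K$. In general, a baseline may reach the state from a different context.

Below, $\tilde O$ hides factors polylogarithmic in $R$, $1/\delta$ and the displayed quantity.

**Theorem 3.2.** *Let $\epsilon,\delta\in(0,1)$ and $R\ge1$, and suppose that Assumption 3.1 holds. With the parameters in (2), BC-List uses $R$ deployments and group size $\tilde O(A\rho\kappa|\Pi|^{1/R}/\epsilon)$. For a suitable $n_0$ in each case, the following holds with probability at least $1-\delta$.*

*(i) If $\rho=1$, then $\mathrm{Reg}(\hat\pi)\le2\eta+\epsilon$, and the number of rollouts is*
$$\tilde O\!\left(|\Pi|^{1/R}\,\frac{AR\kappa^2+\kappa\log|\Pi|}{\epsilon^2}\right).$$
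*For $R=\lceil\log_2|\Pi|\rceil$, this is $\tilde O(A\kappa^2\log|\Pi|/\epsilon^2)$.*

*(ii) For any $\rho$, we have $\mathrm{Reg}(\hat\pi)\le\eta+\epsilon$, and the number of rollouts is*
$$\tilde O\!\left(\rho|\Pi|^{1/R}\Big(\frac{AR\kappa^2}{\epsilon^2}+\frac{\kappa\log|\Pi|}{\epsilon^3}\Big)\right).$$

The proof uses two lemmas. The first applies coverage only once, which is why errors do not compound over the horizon. Define
$$\mathrm{miss}(L)=\mathbb P_{x\sim D}\big(x\in G,\ \tau_{\pi^*}(x)\notin L(x)\big).$$

**Lemma 3.3.** *Every nonempty portfolio satisfies*
$$\mathrm{miss}(L)\le\kappa\,\mu\{z:\tau_{\pi^*}(z)\in\mathrm{New}_L(z)\}.$$

*Proof.* Let $x\in G$ with $\tau_{\pi^*}(x)\notin L(x)$. Let $z$ be the last state on this trajectory with $\tau_{\pi^*}(z)\notin L(z)$. It is nonterminal, because all policies generate the empty continuation at a terminal state.

Some member of $L$ reproduces the continuation of $\pi^*$ from the next state. Hence $\tau_{\pi^*}(z)$ is a candidate. It is a winner by Assumption 3.1(a), and it is new by the choice of $z$. Thus $\pi^*$ visits the set in the statement, and Assumption 3.1(b) gives the bound. ∎

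**Lemma 3.4.** *Fix a map $\mathcal C$ that assigns to each context a nonempty set of trajectories from it. Let $\beta=\mathbb P(x\notin G\text{ or }\tau_{\pi^*}(x)\notin\mathcal C(x))$ and $\iota=\ln(8|\Pi|/\delta)$. With probability at least $1-\delta/4$, the policy (1) satisfies*
$$\mathrm{Reg}(\hat\pi)\le\beta+\sqrt{2\iota/n_0}.$$
*If $\rho=1$ and $\mathcal C(x)\subseteq\Pi(x)$ for all $x$, then with probability at least $1-\delta/4$ it satisfies $\mathrm{Reg}(\hat\pi)\le2\beta+9\iota/n_0$.*

*Proof.* Let $u(\pi,x)=r(\tau_\pi(x))\mathbf 1(\tau_\pi(x)\in\mathcal C(x))$, and let $U(\pi)$ be its mean. Then $U(\pi)\le V(\pi)$ for all $\pi$, and $U(\pi^*)\ge V(\pi^*)-\beta$. Therefore
$$\mathrm{Reg}(\hat\pi)\le\beta+U(\pi^*)-U(\hat\pi).$$
The policy $\hat\pi$ maximizes the empirical mean of $u$. Hoeffding's inequality and a union bound give the first claim.

For the second, let $f(\pi,x)=\max_{\tau\in\mathcal C(x)}r(\tau)-u(\pi,x)\in[0,1]$. Write $f(\pi)$ for its mean and $\hat f(\pi)$ for its empirical mean. If $x\in G$ and $\tau_{\pi^*}(x)\in\mathcal C(x)$, then $f(\pi^*,x)=0$. Hence $f(\pi^*)\le\beta$.

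The variance of $f(\pi,x)$ is at most $f(\pi)$. By Bernstein's inequality, with probability at least $1-\delta/4$, all $\pi\in\Pi$ satisfy
$$|\hat f(\pi)-f(\pi)|\le\sqrt{\frac{2f(\pi)\iota}{n_0}}+\frac{2\iota}{3n_0}\le\frac{f(\pi)}3+\frac{3\iota}{n_0}.$$
Since $\hat\pi$ minimizes $\hat f$, we get $f(\hat\pi)\le2f(\pi^*)+9\iota/n_0$. Finally,
$$U(\pi^*)-U(\hat\pi)=f(\hat\pi)-f(\pi^*)\le\beta+9\iota/n_0.\qquad∎$$

*Proof of Theorem 3.2.* Set
$$\begin{gathered}\alpha=\frac{\epsilon}{4\kappa},\qquad \Lambda=4|\Pi|^{1/R},\qquad \theta=\frac{\alpha}{2\rho\Lambda},\\ n=\Big\lceil\frac8\alpha\ln\frac{4R}\delta\Big\rceil,\qquad M=\Big\lceil\frac1\theta\ln\frac{4nR}{\theta\delta}\Big\rceil,\qquad k=\Big\lceil\log_2\Lambda\cdot\ln\frac4\delta\Big\rceil .\end{gathered}\tag{2}$$
For the analysis, imagine that the sampling of states and the weight update are also carried out at $t=R$. This does not affect the output. Let $W_t=\sum_\pi w_t(\pi)$.

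*The total weight grows slowly.* In round $t$, define the mass of a continuation from $z$ as the fraction of $W_t$ carried by the policies that generate it. At most $1/\theta$ continuations from $z$ have mass at least $\theta$. Each of them is absent from $L_t(z)$ with probability at most $e^{-\theta M}$.

Given $w_t$, the states $z_j$ are independent of $L_t$. So, except with probability $nR\theta^{-1}e^{-\theta M}\le\delta/4$, every new winner in every round has mass below $\theta$. There are at most $\rho$ new winners at each state, and therefore
$$\sum_\pi\frac{w_t(\pi)}{W_t}\,g_t(\pi)\le\rho\theta .$$
By Markov's inequality, the promoted policies carry at most a fraction $2\rho\theta/\alpha=1/\Lambda$ of the weight. Hence $W_{t+1}\le2W_t$.

*The comparator is promoted in every bad round.* Call round $t$ bad if $\mathrm{miss}(L_t)>\epsilon/4$. By Lemma 3.3, in a bad round each $z_j$ counts towards $g_t(\pi^*)$ with probability greater than $\alpha$. A Chernoff bound gives
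$$\mathbb P\big(g_t(\pi^*)<\alpha/2\mid L_t\big)\le e^{-n\alpha/8}\le\frac{\delta}{4R}.$$
So, except with probability $\delta/4$, the comparator is promoted in all bad rounds.

*Enough rounds are good.* Suppose that both events hold, and let $B$ be the number of bad rounds. Then
$$\Lambda^B\le w_{R+1}(\pi^*)\le W_{R+1}\le2^R|\Pi|=(\Lambda/2)^R .$$
Thus at least a fraction $1/\log_2\Lambda$ of the rounds are not bad. Except with probability $e^{-k/\log_2\Lambda}\le\delta/4$, step 3 selects one of them. In that case $\mathrm{miss}(L)\le\epsilon/4$.

Now apply Lemma 3.4 with $\beta\le\eta+\epsilon/4$. Take $n_0=\lceil18\iota/\epsilon\rceil$ for (i) and $n_0=\lceil8\iota/\epsilon^2\rceil$ for (ii). The algorithm makes at most $(R-1)nAM+kMn_0$ rollouts, and at most $\max\{A,k\}M$ on any one context. Substituting (2) completes the proof. ∎

**Implementation details.** Algorithm 1 stores a weight for every policy. We can avoid this with a *cloning oracle*. Given weighted continuations, the oracle returns a policy in $\Pi$ that maximizes the total weight of those it reproduces. One call solves (1), and one call tests whether a candidate lies in $\Pi(z)$. The following variant works backwards through blocks of steps, like the BlockPSDP algorithm of Li (2026), but it keeps a portfolio.

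> **Algorithm 2: BC-List with a cloning oracle** (with $b=\lceil H/R\rceil$)
>
> 1. Let $L_1$ consist of any one policy in $\Pi$.
> 2. For $t=1,\dots,R-1$:
>    - Draw $z_1,\dots,z_n\sim\mu$. Pool the sets $\mathrm{New}_{L_t}(z_j)$, keeping repetitions, and set $L_{t+1}=L_t$.
>    - While the oracle finds a policy that reproduces at least $\alpha n$ members of the pool, add it to $L_{t+1}$ and delete those members.
> 3. Carry out step 4 of Algorithm 1 with $\mathcal C=\mathrm{Cand}_{L_R}$.

**Theorem 3.5.** *Under Assumption 3.1, Algorithm 2 with suitable parameters uses $R$ deployments and has regret at most $\eta+\epsilon$ with probability at least $1-\delta$. The number of rollouts and oracle calls is*
$$\tilde O\big(A^{\lceil H/R\rceil}\rho^2\kappa^3R^5\log|\Pi|/\epsilon^3\big),$$
*which is polynomial for $R=H$.*

*Proof.* Take $\alpha=\epsilon/(4\kappa R)$, $n_0=\lceil8\iota/\epsilon^2\rceil$ and
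$$n=\Big\lceil\frac4\alpha\Big(\frac\rho\alpha\ln(|\Pi|+1)+\ln\frac{2R}\delta\Big)\Big\rceil .$$
The pool has at most $\rho n$ members, so each round adds at most $\rho/\alpha$ policies. Let
$$E_t=\{z:\tau_{\pi^*}(z)\in\mathrm{New}_{L_t}(z)\setminus L_{t+1}(z)\}.$$
When the inner loop stops, fewer than $\alpha n$ of the sampled states lie in $E_t$.

Given $L_t$, the set $E_t$ is determined by the added policies. It therefore belongs to a fixed family of at most $(|\Pi|+1)^{\rho/\alpha}$ sets. A fixed set of measure above $2\alpha$ receives fewer than $\alpha n$ samples with probability at most $e^{-\alpha n/4}$. Hence, with probability at least $1-\delta/2$, we have $\mu(E_t)\le2\alpha$ for all $t$. By Assumption 3.1(b), the contexts in $G$ from which $\pi^*$ visits $\bigcup_tE_t$ then have probability at most $2\kappa R\alpha=\epsilon/2$.

Take any other $x\in G$. List the states of $\pi^*$ backwards as $y_0,\dots,y_T=x$, where $y_0$ is terminal. We claim that
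$$\tau_{\pi^*}(y_i)\in L_t(y_i)\qquad\text{for all }i\le\min\{T,(t-1)b\}.$$
This is trivial for $t=1$. If it holds for $t$, then $\tau_{\pi^*}(y_i)$ is a candidate for $L_t$ whenever $i\le\min\{T,tb\}$. By Assumption 3.1(a) it is a winner. Either it already lies in $L_t(y_i)$, or it is new and lies in $L_{t+1}(y_i)$ because $y_i\notin E_t$. This proves the claim.

Since $T\le Rb$, we obtain $\tau_{\pi^*}(x)\in\mathrm{Cand}_{L_R}(x)$. Lemma 3.4 with $\beta\le\eta+\epsilon/2$ bounds the regret. There are at most $(Rn+n_0)A^b(1+R\rho/\alpha)$ rollouts, and the number of oracle calls is at most a constant multiple of this. ∎

## 4. Lower bounds

We now show that each resource used in Theorem 3.2 is needed. The learner knows the family of instances and may be randomized. Except in Theorem 4.3, it may adapt after every rollout. It may output any randomized, history-dependent policy, which is then run once on a fresh context. In each theorem, the bound on the expected regret holds on some member of the family.

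**A common construction.** Let $H=\ell+1$ and fix a key $u\in[A]^\ell$. A *lock of level $j$* is a function $F:[A]^{\ell-j+1}\to\{0,1\}$. Its *key word* is $(u_j,\dots,u_\ell)$, and $T_j$ denotes the indicator of that word. A context contains independent locks $F_1,\dots,F_\ell$, one of each level. Independently, it is *hard* with probability $\gamma$ and *easy* otherwise.

The agent starts on a road and moves as follows.

- On the road at step $j\le\ell$, action $1$ enters $F_j$ and the other actions stay on the road. An agent still on the road at step $H$ receives nothing.
- After entering $F_j$, the agent plays a word $v$ in the remaining steps and receives $F_j(v)/2$.
- Entering $F_1$ pays an additional $1/2$.
- In an easy context, action $1$ at step $1$ instead ends the episode with reward $1$.

Inside a lock, the state is the restriction of the lock to the letters played so far. This is itself a lock of a later level. The observation shows only the step and whether the agent is on the road.

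For $v\in[A]^\ell$, the policy $\pi_v$ plays $1$ on the road and plays $v_j$ inside a lock at step $j+1$. We take $\Pi=\{\pi_v\}$ and $\pi^*=\pi_u$. There are $\ell$ baselines. Baseline $j$ enters $F_j$ and then always plays $1$.

Except in Theorem 4.5, we set $F_1=T_1$. Then $\pi_u$ follows the unique optimal trajectory in every context, and every other trajectory earns at most $1/2$.

Suppose that $\mathbb P(F_j=T_j)\ge q$ for all $j\ge2$. The policy $\pi_u$ visits the initial state and, with probability $\gamma$, the states $T_1,\dots,T_\ell$. We have $\mu\ge D/H$, $\mu(T_1)\ge\gamma/(\ell H)$, and $\mu(T_j)\ge q/(\ell H)$ for $j\ge2$. So Assumption 3.1 holds with
$$\rho=1,\qquad\eta=0,\qquad\kappa=H^2\max\{1,\gamma/q\}.\tag{3}$$

We draw $u$ uniformly and tell the learner which of its training contexts are hard. A rollout then amounts to at most one query of one lock. Count the random seed of the output policy as part of the learner's randomness. On hard contexts, this policy either skips $F_1$ or enters it and plays a fixed word $\hat u$. In the first case, choose $\hat u$ arbitrarily. When $F_1=T_1$,
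$$\mathbb E\,\mathrm{Reg}\ge\tfrac\gamma2\,\mathbb P(\hat u\ne u).\tag{4}$$

**Lemma 4.1.** *Change each $F_1$ at the single word $u$ so that its law no longer depends on $u$; in particular, replace $T_1$ by zero. Let $P_u$ be the law of the transcript after this change, including the learner's randomness and $\hat u$. Let $P_0$ be its law in any environment that does not depend on $u$. If the learner makes at most $N$ queries, then in the original environment*
$$\mathbb P(\hat u=u)\le\frac{N+1}{A^\ell}+\mathbb E_u\,\mathrm{TV}(P_u,P_0).$$

*Proof.* Let $S_u$ be the event that $u$ is output or is queried in some $F_1$. The original and changed environments agree until such a query, so $S_u$ has the same probability in both. This probability is at most $P_0(S_u)+\mathrm{TV}(P_u,P_0)$. Each transcript belongs to $S_u$ for at most $N+1$ keys. Averaging over $u$ gives the claim. ∎

**Tightness of the number of rollouts.** The quadratic dependence on $\kappa/\epsilon$ cannot be improved, even though rewards are noiseless.

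**Theorem 4.2.** *Let $\epsilon\in(0,1/4]$, and let $d,J\ge1$ be integers with $2^d\ge1/\epsilon$. There is a family satisfying Assumption 3.1 with $A=2$, $\rho=1$, $\eta=0$ and*
$$H=2d+1,\qquad\kappa=8\epsilon2^dH^2,\qquad\log_2|\Pi|=2dJ,$$
*on which every learner that makes at most*
$$\frac{\kappa^2\log_2|\Pi|}{2^{14}H^5\epsilon^2}$$
*rollouts has expected regret at least $\epsilon$. Here $H\le2\log_2(\kappa/\epsilon)$.*

*Proof.* Put $\ell=2d$, $\gamma=4\epsilon$, $p=2^{-d}$ and $q=p/(1+p)$. Then $(1-q)p=q$ and $(1-q)(1-p)=1-2q$.

For $j\ge2$, let $F_j=T_j$ with probability $q$. Otherwise, let $F_j$ be zero at the key word and independently Bernoulli$(p)$ elsewhere. By (3), the stated $\kappa$ is valid.

Define $P_0$ as follows. The lock $F_1$ is zero. Each other lock is zero with probability $q$, and otherwise is independently Bernoulli$(p)$ at every word. We first show that a learner with at most $N'$ queries satisfies
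$$\mathbb E_u\,\mathrm{TV}(P_u,P_0)\le3p^2N'.\tag{5}$$

The likelihood ratio $dP_u/dP_0$ is a product of factors $\lambda_F$, one for each queried lock of level at least two. Hence
$$\mathrm{TV}(P_u,P_0)=\mathbb E_0\Big(1-\prod_F\lambda_F\Big)_+\le\mathbb E_0\sum_F(1-\lambda_F)_+ .$$
Consider a lock $F$ with $W$ words, of which $m$ distinct ones were queried. If the key word is not among them, then $\lambda_F=1$. Otherwise, let $Q$ be the probability of the other $m-1$ answers under independent Bernoulli$(p)$ draws. Let $I$ indicate that these answers are all zero. The observed answers have the following probabilities.

| Answer at the key word | Under $P_u$ | Under $P_0$ |
|---|---|---|
| $1$ | $qI$ | $qQ$ |
| $0$ | $(1-q)Q$ | $qI+(1-2q)Q$ |

So $\lambda_F<1$ in only two cases. We average each over the key word, which is uniform and independent of the transcript under $P_0$.

*Case 1: the key word and some other word both returned $1$.* Let $X$ count the ones of $F$ other than the first one found. The fraction of key words for which this case occurs is at most $2X/W$. Given the history when the first one is found, the unqueried values are independent Bernoulli$(p)$. Thus $X$ has conditional mean at most $pW$. Each query finds the first one of its lock with conditional probability at most $p$. Summed over all locks, this case contributes at most $2p^2N'$.

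*Case 2: all $m$ answers were $0$.* Now $Q=(1-p)^{m-1}$, and
$$1-\lambda_F=(1-Q)\,\frac{q}{q+(1-q)(1-p)^m}=(1-Q)\,P_0(F\equiv0\mid\text{transcript}).$$
Since $1-Q\le1-(1-p)^m$, the contribution of $F$ is at most
$$\mathbb E_0\Big[\mathbf 1(F\equiv0)\sum_{i=0}^{m-1}p(1-p)^i\Big].$$
Charge term $i$ to the $(i+1)$-st distinct query of $F$. Just before that query, the conditional probability of $F\equiv0$ is at most
$$\frac{q}{(1-q)(1-p)^i}=\frac{p}{(1-p)^{i}}.$$
Each query is therefore charged at most $p^2$ in expectation. This case contributes at most $p^2N'$, which proves (5).

Since $2^\ell=p^{-2}$ and $p\le1/4$, Lemma 4.1 shows that a learner with $N'\le4^d/32$ queries finds the key with probability at most $4p^2N'+p^2\le1/4$.

Now give each context a uniform type in $[J]$, which is part of every state and observation. Each type has an independent key, and $\Pi$ contains one policy for each tuple of keys. The bound (3) is unchanged.

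Suppose that the learner makes at most $J4^d/256$ rollouts. By Markov's inequality, a uniformly chosen type receives more than $4^d/32$ of them with probability at most $1/8$. Simulating the other types and stopping at this budget gives a learner for a single type. The key of the chosen type is therefore found with probability at most $3/8$. By (4), the expected regret is at least $\epsilon$. Finally, $J4^d/256$ is at least the number of rollouts in the statement. ∎

**Tightness of the number of deployments.**

**Theorem 4.3.** *For all $A,H\ge2$ there is a family with $|\Pi|=A^{H-1}$, $\rho=1$, $\eta=0$ and $\kappa=H^2$ on which every learner with $R$ deployments and at most $|\Pi|^{1/R}/4$ rollouts has expected regret at least $1/8$.*

*Proof.* Let $\gamma=1$ and $F_j=T_j$ for all $j$. Put $c=\lceil\ell/R\rceil-1$, so that $Rc<\ell$. Consider a fictitious run in which deployment $t$ receives true answers for words of length at most $tc$, and the answer $0$ for longer words.

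In this run, the queries of deployment $t$ depend on $u$ only through its last $(t-1)c$ letters. A queried word longer than $tc$ must match at least $c+1$ further letters to be a key word. It does so with probability at most $A^{-(c+1)}\le|\Pi|^{-1/R}$. The real and fictitious runs therefore coincide with probability at least $3/4$.

The fictitious output is independent of $u_1$, so it is correct with probability at most $1/2$. Hence $\mathbb P(\hat u\ne u)\ge1/4$, and (4) gives the claim. ∎

Thus neither the exponent in $|\Pi|^{1/R}$ in Theorem 3.2 nor that in $A^{H/R}$ in Theorem 3.5 can be improved.

**Necessity of replay.** With $\lceil\log_2|\Pi|\rceil$ deployments and constant $A$ and $\rho$, BC-List makes about $\kappa/\epsilon$ rollouts on each context. Reducing this by a polynomial factor in $H$ makes the total cost exponential.

**Theorem 4.4.** *Let $H\ge4$, $\epsilon\in(0,1/4]$ and $\kappa\ge H^2$. Let $m$ be a positive integer with $m\le\kappa/(64H^4\epsilon)$. There is a family with $A=2$, $|\Pi|=2^{H-1}$, $\rho=1$, $\eta=0$ and coverage coefficient $\kappa$ on which every learner with group size at most $m$ and at most $2^{H-4}$ rollouts has expected regret at least $\epsilon$.*

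*Proof.* In this proof $\pi$ denotes the usual constant. Let $\gamma=4\epsilon$. For $i=0,\dots,\ell$, put
$$p_i=\frac1{4m}\sin^2\frac{i\pi}{2\ell}.$$
Let $c_0=c_\ell=1/2$, and $c_i=1$ otherwise. For an integer $0\le t<\ell$, the number $\zeta=-e^{\sqrt{-1}\,t\pi/\ell}$ is a $2\ell$-th root of unity other than $1$. Hence
$$\sum_{i=0}^\ell c_i(-1)^i\cos\frac{ti\pi}\ell=\frac12\sum_{i=0}^{2\ell-1}\zeta^i=0 .$$
These cosines span the polynomials of degree below $\ell$ in $\cos(i\pi/\ell)$, and $p_i$ is affine in $\cos(i\pi/\ell)$. Therefore
$$\sum_{i=0}^\ell c_i(-1)^ip_i^{\,t}=0\qquad(0\le t<\ell).\tag{6}$$

Let $e_i=1$ for even $i$ and $e_i=0$ for odd $i$. Set $\omega_i=c_i/|e_i-p_i|$ and $Z=\sum_i\omega_i$. Then $\omega_i(e_i-p_i)=c_i(-1)^i$. Using $i^2/(4m\ell^2)\le p_i\le1/4$, we get
$$\ell=\sum_ic_i\le Z\le2\ell+4m\ell^2\sum_{i\text{ odd}}i^{-2}\le8m\ell^2 .$$

To generate a lock of level $j\ge2$, draw $i$ with probability $\omega_i/Z$. Give the key word the value $e_i$, and give the other words independent Bernoulli$(p_i)$ values. The index $i=0$ produces $T_j$, so we may take $q=1/(16m\ell^2)$. By (3), the stated $\kappa$ is valid. Under $P_0$, the lock $F_1$ is zero and the key word of every other lock is also Bernoulli$(p_i)$.

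Each lock receives at most $m$ queries. Its answers can be generated from $m+1$ bits: the value at the key word, and the values at the other words in the order of their first query. The total variation distance between the two laws of these bits is
$$\frac1Z\sum_{y\in\{0,1\}^m}\Big|\sum_i c_i(-1)^i\,p_i^{|y|}(1-p_i)^{m-|y|}\Big| .$$
Expand in powers of $p_i$. By (6), all terms of degree below $\ell$ vanish. Summed over $y$, the absolute coefficients of degree $t$ equal $\binom mt2^t$. The distance is thus at most
$$\frac\ell Z\sum_{t\ge\ell}\binom mt\Big(\frac2{4m}\Big)^t\le2^{1-\ell}.$$

A learner with $N$ rollouts touches at most $N$ locks. Coupling each lock when it is first queried gives $\mathrm{TV}(P_u,P_0)\le N2^{1-\ell}$. For $N\le2^{\ell-3}$, Lemma 4.1 yields $\mathbb P(\hat u=u)\le(3N+1)2^{-\ell}\le1/2$. Now apply (4). ∎

**Necessity of the rank condition.** Optimality of $\pi^*$ does not suffice if it may be tied with arbitrarily many trajectories. The linear dependence on $\rho$ in Theorem 3.2(ii) is also needed.

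**Theorem 4.5.** *For every $H\ge2$ there is a family with $A=2$, $\rho=|\Pi|=2^{H-1}$, $\eta=0$ and $\kappa=2H^2$, in which $\pi^*$ is optimal in every context, and on which every learner with fewer than $\rho/2$ rollouts has expected regret at least $1/8$.*

*Proof.* Let $\gamma=1$. Let $F_2,\dots,F_\ell$ be uniformly random functions, and let $F_1$ be uniformly random subject to $F_1(u)=1$. Then $\pi_u$ always earns $1$, and its rank is at most $|\Pi|$.

Its state at step $j+1$ is uniform among the locks of level $j$ that equal $1$ at the key word. This law is at most twice the law of $F_j$. The calculation leading to (3) therefore gives $\kappa=2H^2$.

Replacing $F_1(u)$ by a uniform bit removes all dependence on $u$. By Lemma 4.1, $\mathbb P(\hat u=u)\le1/2$. When $\hat u\ne u$, the output policy has value at most $3/4$. ∎

## 5. Case study: the training loop for inlining

The analysis suggests three changes to the loop that Marinov et al. use to train an inlining policy.

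1. Their exploration flips a decision and then resumes the same policy. BC-List hands over to every member of the portfolio, which lets the prefix of one policy meet the suffix of another.
2. Their training set contains the best trajectory of every module. Between deployments, BC-List uses only the winners that the portfolio did not already produce.
3. They fit one new policy per iteration. BC-List keeps many, because the comparator may reproduce only about an $\epsilon/\kappa$ fraction of the new winners.

As in their loop, all training takes place offline between batches of compilations.

We report no experiments, and Assumption 3.1 remains to be tested on compilers. In particular, its coverage condition concerns the remaining compilation problem, and not only the features of the current call site. On the theoretical side, our results do not treat stochastic dynamics in which the comparator is best only in expectation. We also do not know whether the guarantee of Theorem 3.2 can be attained with a cloning oracle alone.
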